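# Privacy-Aware MMSE Estimation Beyond Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a real random variable $Y$ of finite variance can be estimated from a release $Z$ that must keep a correlated variable $X$ hard to estimate. Asoodeh, Alajaji and Linder found the weak-privacy tradeoff, and bounded the strong-privacy tradeoff, for binary $Y$ and symmetric $P_{X|Y}$. Allowing all filters $P_{Z|Y}$, we give exact variational formulas for both tradeoffs without these two assumptions. We then show that protecting all functions of $X$ at level $\varepsilon+\delta$ costs at most $12\rho_m^2(X;Y)/\delta$ times as much error as protecting the hardest single function at level $\varepsilon$, where $\rho_m$ is the maximal correlation. At $\varepsilon=0$ this factor is optimal up to a constant. For finite alphabets, the strong tradeoff can be approximated to any relative accuracy by semidefinite programs, but its exact evaluation at $\varepsilon=0$ is NP-hard, and optimal filters need $\Theta(|\mathcal Y|^2)$ outputs in the worst case.

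## I. Introduction and Preliminaries

Alice holds a measurement $Y$, and Bob pays her according to how accurately he can estimate it. The measurement is correlated with a variable $X$ that she does not want him to learn. For example, $Y$ may be a household's energy consumption and $X$ the daily routine of its members. Alice therefore passes $Y$ through a *privacy filter* $P_{Z|Y}$ and gives Bob the output, so that $X-Y-Z$ is a Markov chain.

Asoodeh, Alajaji and Linder [1] measured both privacy and accuracy by $\mathsf{mmse}(U|Z)=\mathbb E|U-\mathbb E[U|Z]|^2$. A filter has *$\varepsilon$-strong estimation privacy* if
$$\mathsf{mmse}(f(X)|Z)\ge(1-\varepsilon)\mathsf{var}(f(X))$$
for every square-integrable $f$, which is equivalent to $\rho_m^2(X;Z)\le\varepsilon$. It has *$\varepsilon$-weak estimation privacy* if the inequality holds for $f(x)=x$. The infima of $\mathsf{mmse}(Y|Z)/\mathsf{var}(Y)$ under these constraints are denoted by $\mathsf{sENSR}_\varepsilon(X;Y)$ and $\mathsf{wENSR}_\varepsilon(X;Y)$. Their main result [1, Theorem 2] concerns Bernoulli $Y$ and a binary-input symmetric-output (BISO) channel $P_{X|Y}$. In the range where the first expression is nonnegative, it reads
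$$1-\frac{\varepsilon\,\mathsf{var}(X)}{4\,\mathsf{var}(Y)\,\mathbb E^2[X|Y=1]}=\mathsf{wENSR}_\varepsilon\le\mathsf{sENSR}_\varepsilon\le1-\frac{\varepsilon}{\rho_m^2(X;Y)}.\tag{1}$$

Later work has treated particular filters, privacy levels or utilities. The continuous case is studied in [2] for additive Gaussian filters. For finite alphabets and $\varepsilon=0$, Rassouli and Gündüz [3] gave a linear program with one variable for each vertex of a polytope. Perfect privacy also corresponds to fair regression without the sensitive attribute [4]. Wang et al. [5] gave spectral bounds for $\chi^2$ and maximal-correlation utilities, which are tight near $\varepsilon=0$ under a rank condition, together with a convex program for designing filters. Bruno and Vaccaro [6] proved NP-hardness when both criteria are mutual informations.

Optimizing one fixed quadratic form of a posterior mean is a known problem in information design. Rayo and Segal [7] identified the role of pairwise pooling in two dimensions, and duality was developed in [8]–[10]. Our starting point is the duality theorem of Kramkov and Sîrbu [10].

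We obtain the following results for real $Y$ of finite variance and unrestricted filters.

* **Exact values.** Theorem 1 combines [10] with a minimax argument to determine both functions in (1) for every joint distribution and every $\varepsilon$. In the weak case $X$ is also real with finite variance. Corollary 1 derives closed forms and shows exactly when the upper bound in (1) is attained.
* **Strong versus weak privacy.** Strong privacy imposes infinitely many constraints on a single filter. Theorem 2 shows that, with a slack $\delta$ in the privacy level, they cost only a factor $12\rho_m^2(X;Y)/\delta$ more than the hardest one alone. The factor does not depend on the alphabets, and 12 cannot be replaced by a number below $1/4$.
* **Finite alphabets.** The weak tradeoff is a convex program in $|\mathcal Y|+1$ variables. The strong tradeoff has semidefinite upper and lower bounds whose ratio is arbitrarily close to one (Proposition 1). However, it is NP-hard to evaluate at $\varepsilon=0$, and it can require quadratically many outputs (Theorem 3). The last fact disproves the bound $|\mathcal Z|\le|\mathcal Y|+1$ stated for strong privacy in [1, Sec. II].

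Section II sets up the problem and collects three lemmas. Section III treats general distributions, and Section IV treats finite alphabets. Theorem 3 is proved in the Appendix.

## II. Estimation Privacy Guarantees

Throughout, $Y$ is real with $0<\mathsf{var}(Y)<\infty$, the variables $X$ and $Z$ take values in standard Borel spaces, and $\rho:=\rho_m(X;Y)>0$. Whenever $\mathsf{wENSR}_\varepsilon(X;Y)$ appears, $X$ is real with finite variance.

We write $|\cdot|$ for the Euclidean norm and $\|U\|^2=\mathbb E|U|^2$, and we identify a function of $X$ or $Y$ with the corresponding random variable. Let $L_0^2(X)$ be the space of centered square-integrable functions of $X$. The operator $Tf=\mathbb E[f(X)|Y]$ maps $L_0^2(X)$ to $L_0^2(Y)$, has norm $\rho$, and has adjoint $T^*w=\mathbb E[w(Y)|X]$. It acts on vectors coordinatewise.

**Definition 1.** For a linear subspace $\mathcal F\subseteq L_0^2(X)$ and $\varepsilon\ge0$, let $D_\varepsilon(\mathcal F)$ be the infimum of $\mathsf{mmse}(Y|Z)$ over filters satisfying
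$$\|\mathbb E[f|Z]\|^2\le\varepsilon\|f\|^2\qquad\text{for all }f\in\mathcal F.$$

Thus $D_\varepsilon(\mathcal F)/\mathsf{var}(Y)$ equals $\mathsf{sENSR}_\varepsilon$ for $\mathcal F=L_0^2(X)$, and equals $\mathsf{wENSR}_\varepsilon$ when $\mathcal F$ is spanned by $X-\mathbb EX$.

For a Borel function $h:\mathbb R\to\mathbb R^d$ with $\|h(Y)\|<\infty$, put
$$G(h):=\sup_{P_{Z|Y}}\{\mathsf{mmse}(h(Y)|Z)-\mathsf{mmse}(Y|Z)\}.$$

**Lemma 1** (Kramkov and Sîrbu [10, Theorem 2.5 and Example 2.4]). *We have*
$$G(h)=\min_\psi\ \mathbb E\sup_{t\in\mathbb R}\big\{|h(Y)-\psi(t)|^2-(Y-t)^2\big\},\tag{2}$$
*where the minimum is over 1-Lipschitz maps $\psi:\mathbb R\to\mathbb R^d$ and is attained.*

This is their theorem for the law of $(Y,h(Y))$ and the quadratic form $t^2-|v|^2$ on $\mathbb R\times\mathbb R^d$. Their martingale couplings are the joint laws of $(Y,h(Y))$ and its conditional mean given a filter output. Their maximal monotone sets are the graphs of the maps $\psi$.

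When $d=1$, the curve $\psi$ can be eliminated by a McShane-type extension.

**Lemma 2.** *For real-valued $h$, $G(h)$ is the minimum of $\mathbb E[u(Y)^2]$ over Borel $u:\mathbb R\to[0,\infty]$ such that*
$$(h(y)-h(y'))^2\le(y-y')^2+(u(y)+u(y'))^2\qquad\text{for all }y,y'.\tag{3}$$

*Proof.* Only points where $u$ is finite matter in (3). For these, let $R_y(t)=\sqrt{u(y)^2+(y-t)^2}$. The segment from $(y,u(y))$ to $(y',-u(y'))$ meets the horizontal axis, so
$$\min_t\,[R_y(t)+R_{y'}(t)]=\sqrt{(y-y')^2+(u(y)+u(y'))^2}.$$
Hence (3) is equivalent to
$$h(y)-R_y(t)\le h(y')+R_{y'}(t)\qquad\text{for all }y,y',t.\tag{4}$$

Given $\psi$, let $u(y)^2$ be the supremum in (2) at $Y=y$, which is nonnegative. Then $|h(y)-\psi(t)|\le R_y(t)$, and (4) follows.

Conversely, suppose that (4) holds and $\mathbb E[u(Y)^2]<\infty$. Then $\psi(t)=\sup_y[h(y)-R_y(t)]$ is finite and 1-Lipschitz, and $|h(y)-\psi(t)|\le R_y(t)$. The supremum in (2) is therefore at most $u(Y)^2$. ∎

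The next lemma supplies the private variables in our constructions.

**Lemma 3.** *Let $g=(g_1,\dots,g_k)$ be a bounded centered function of $Y$, and choose $\theta>0$ with $\theta|g_i|\le1$ for all $i$. Define $X\in\{\pm1,\dots,\pm k\}$ by $\Pr(X=\pm i|Y)=(1\pm\theta g_i)/(2k)$. Then each $Tf$ is a linear combination of the $g_i$. Moreover, for every filter, with $\hat g=\mathbb E[g|Z]$,*
$$\rho_m^2(X;Z)=\frac{\theta^2}{k}\,\lambda_{\max}\big(\mathbb E[\hat g\hat g^{\mathsf T}]\big).$$

*Proof.* The variable $X$ is uniform. For centered $f$, let $a_i=(f(i)-f(-i))/2$. Then $Tf=\theta\langle a,g\rangle/k$, and $\|f\|^2\ge|a|^2/k$ with equality for odd $f$. Maximizing $\|\mathbb E[Tf|Z]\|^2/\|f\|^2$ gives the formula. ∎

## III. Characterization of sENSR and wENSR for General $X$ and $Y$

Let $m(y)=\mathbb E[X|Y=y]$ and $\Delta_\varepsilon=\mathsf{var}(m(Y))-\varepsilon\,\mathsf{var}(X)$.

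**Theorem 1.** *For every $\varepsilon\ge0$, optimal filters exist for both privacy constraints, and the following hold.*

*(a) With the supremum taken over $d\ge1$, $F\in L_0^2(X)^d$ and 1-Lipschitz $\psi:\mathbb R\to\mathbb R^d$,*
$$\mathsf{var}(Y)\,\mathsf{sENSR}_\varepsilon=\sup\Big\{\mathbb E\inf_t\big[(Y-t)^2+2\langle TF(Y),\psi(t)\rangle-|\psi(t)|^2\big]-\varepsilon\|F\|^2\Big\}.\tag{5}$$

*(b) We have*
$$\mathsf{var}(Y)\,\mathsf{wENSR}_\varepsilon=\sup\big\{\lambda\Delta_\varepsilon-\mathbb E[u(Y)^2]\big\},\tag{6}$$
*where $\lambda\ge0$ and the Borel function $u:\mathbb R\to[0,\infty]$ satisfy*
$$\lambda(m(y)-m(y'))^2\le(y-y')^2+(u(y)+u(y'))^2\qquad\text{for all }y,y'.$$

*Proof.* Fix a subspace $\mathcal F$. For $F\in\mathcal F^d$, the Markov condition gives $\|\mathbb E[F|Z]\|^2=\|TF\|^2-\mathsf{mmse}(TF|Z)$. Consequently
$$\begin{aligned}\Lambda_\varepsilon(F)&:=\inf_{P_{Z|Y}}\big\{\mathsf{mmse}(Y|Z)+\|\mathbb E[F|Z]\|^2-\varepsilon\|F\|^2\big\}\\&\phantom{:}=\|TF\|^2-\varepsilon\|F\|^2-G(TF).\end{aligned}\tag{7}$$
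Let $a$ be the supremum of $\Lambda_\varepsilon(F)$ over all $d$ and $F\in\mathcal F^d$. The first line of (7) shows that $a\le D_\varepsilon(\mathcal F)$. We claim that some filter admissible in Definition 1 has error at most $a$.

Let $\mathcal K$ be the set of laws of $(Y,\hat Y)$ on $\mathbb R^2$ with first marginal $P_Y$ and $\|Y-\hat Y\|^2\le\mathsf{var}(Y)$. It is convex, tight and weakly closed, hence compact. On $\mathcal K$ define $c=\|Y-\hat Y\|^2-a$ and, for $f\in\mathcal F$,
$$c_f=\|\mathbb E[Tf|\hat Y]\|^2-\varepsilon\|f\|^2=\sup_{\varphi\in C_b(\mathbb R)}\mathbb E\big[2\,Tf(Y)\varphi(\hat Y)-\varphi(\hat Y)^2\big]-\varepsilon\|f\|^2.$$
For fixed $\varphi$, the last expectation is affine and continuous on $\mathcal K$, because the first marginal is fixed and $Tf$ is an $L^1(P_Y)$ limit of bounded continuous functions. Thus $c$ and all the $c_f$ are convex and lower semicontinuous.

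If the claim fails, no element of $\mathcal K$ makes all these functions nonpositive. By compactness, this is already so for a finite family $c,c_{f_1},\dots,c_{f_d}$. Consider the vectors in $\mathbb R^{d+1}$ that dominate, coordinatewise, the value of this family at some element of $\mathcal K$. They form a closed convex set that misses the origin. Strict separation gives $\lambda_0,\dots,\lambda_d\ge0$ and $\gamma>0$ with
$$\lambda_0c+\sum_{i=1}^d\lambda_ic_{f_i}\ge\gamma\quad\text{on }\mathcal K.$$
The choice $\hat Y=\mathbb EY$ makes every $c_f$ nonpositive. Hence $\lambda_0>0$, and we rescale so that $\lambda_0=1$.

Put $F=(\sqrt{\lambda_i}f_i)_{i\le d}$. For any filter, take $\hat Y=\mathbb E[Y|Z]$ and use $\|\mathbb E[F|Z]\|\ge\|\mathbb E[F|\hat Y]\|$. This gives $\Lambda_\varepsilon(F)\ge a+\gamma$, a contradiction. Therefore $D_\varepsilon(\mathcal F)$ is attained, and
$$D_\varepsilon(\mathcal F)=\sup_{d,\ F\in\mathcal F^d}\Lambda_\varepsilon(F).\tag{8}$$

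Part (a) follows from (7), (8) and Lemma 1. In the weak case, $F=(X-\mathbb EX)v$ for a vector $v$, and the first line of (7) depends on $v$ only through $\lambda=|v|^2$. We may thus take $d=1$, and Lemma 2 gives (b). ∎

*Remark 1.* If $\mathcal Y$ is finite, we can set $u=\infty$ outside $\mathcal Y$. Since $(\sqrt s+\sqrt{s'})^2$ is concave in $(s,s')$, (6) is then a convex program in the $|\mathcal Y|+1$ variables $\lambda$ and $u(y)^2$. For binary $X$ the two privacy constraints coincide, so (6) also gives $\mathsf{sENSR}_\varepsilon$.

*Example 1.* Let $Y$ be uniform on $\{-1,0,1\}$ and $X=\mathbf 1\{Y=1\}$. Then $\Delta_\varepsilon=2(1-\varepsilon)/9$, and the constraints are
$$u(1)+u(0)\ge\sqrt{(\lambda-1)_+},\qquad u(1)+u(-1)\ge\sqrt{(\lambda-4)_+}.$$
The least value of $\mathbb E[u(Y)^2]$ is $(\lambda-1)_+/6$ for $\lambda\le5$, and $\frac29\big(2\lambda-5-\sqrt{(\lambda-1)(\lambda-4)}\big)$ for $\lambda\ge5$. Optimizing over $\lambda$ yields
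$$\mathsf{sENSR}_\varepsilon=\mathsf{wENSR}_\varepsilon=\begin{cases}\big(5-5\varepsilon-3\sqrt{\varepsilon^2+2\varepsilon}\big)/6,&0\le\varepsilon\le1/4,\\(1-\varepsilon)/3,&1/4\le\varepsilon\le1.\end{cases}$$
The tradeoff is thus already nonlinear for ternary $Y$. The upper bound in (1) gives only $1-\varepsilon$.

### A. Closed forms

Let $V=\inf\{\mathsf{var}(f(X)):\mathbb E[f(X)|Y]=Y\}$ be the least variance of an unbiased estimator of $Y$ from $X$, with $\inf\emptyset=\infty$. Write $\bar Y=Y-\mathbb EY$.

**Corollary 1.**

*(a) We have $\lim_{\varepsilon\downarrow0}(1-\mathsf{sENSR}_\varepsilon)/\varepsilon=V/\mathsf{var}(Y)$. If $\mathcal Y$ is finite and $V<\infty$, then $TT^*w=\bar Y$ has a solution $w\in L_0^2(Y)$, and*
$$\mathsf{sENSR}_\varepsilon=1-\frac{\varepsilon V}{\mathsf{var}(Y)}\qquad\text{for }0\le\varepsilon\le\frac{V}{\max_yw(y)^2}.$$

*(b) Let $0<\varepsilon<\rho^2$. Then $\mathsf{sENSR}_\varepsilon=1-\varepsilon/\rho^2$ if and only if $\mathsf{var}(\mathbb E[Y|X])=\rho^2\,\mathsf{var}(Y)$.*

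*(c) Let $\mathcal Y$ be finite and $m$ nonconstant on it. Let $L=\max_{y\ne y'}|m(y)-m(y')|/|y-y'|$ be attained at points $y_1,y_2\in\mathcal Y$ of probabilities $p_1,p_2$. Then*
$$\mathsf{wENSR}_\varepsilon=\frac{\Delta_\varepsilon}{L^2\,\mathsf{var}(Y)}\qquad\text{for }0\le\Delta_\varepsilon\le\frac{p_1p_2}{p_1+p_2}(m(y_1)-m(y_2))^2.$$

*Proof.* By (5), $U(\varepsilon)=\mathsf{var}(Y)(1-\mathsf{sENSR}_\varepsilon)$ is concave. It is also nonnegative and nondecreasing, and $U(\rho^2)=\mathsf{var}(Y)$.

(a) We use binary perturbations, as in [5], and the classical duality for unbiased estimators [11]. By concavity, $\kappa=\lim_{\varepsilon\downarrow0}U(\varepsilon)/\varepsilon$ exists and equals $\sup_{\varepsilon>0}U(\varepsilon)/\varepsilon$. If $Tf=\bar Y$, then $\mathbb E[\bar Y|Z]=\mathbb E[f|Z]$, so $U(\varepsilon)\le\varepsilon\|f\|^2$. Hence $\kappa\le V$.

For bounded centered $w$ and $0\le a\le1/\|w\|_\infty$, consider the filter $\Pr(Z=\pm1|Y)=(1\pm aw(Y))/2$. It satisfies $\mathbb E[g|Z]=aZ\,\mathbb E[gw]$ for every $g\in L_0^2(Y)$. Therefore
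$$\|\mathbb E[\bar Y|Z]\|^2=a^2\,\mathbb E^2[\bar Yw],\qquad\rho_m^2(X;Z)=a^2\|T^*w\|^2.\tag{9}$$
If $\kappa<\infty$, this shows that $\mathbb E^2[\bar Yw]\le\kappa\|T^*w\|^2$ for all such $w$. The Riesz theorem then gives $f$ with $\|f\|^2\le\kappa$ and $\mathbb E[f\,T^*w]=\mathbb E[\bar Yw]$ for all such $w$. Thus $Tf=\bar Y$, and $V\le\kappa$.

For finite $\mathcal Y$, the operators $T$ and $TT^*$ have the same range, so the stated $w$ exists. The solution of $Tf=\bar Y$ of least norm is $T^*w$, whence $V=\|T^*w\|^2=\mathbb E[\bar Yw]$. Taking $a^2=\varepsilon/V$ in (9) attains the bound $U(\varepsilon)\le\varepsilon V$.

(b) The function $U(\varepsilon)-\varepsilon\,\mathsf{var}(Y)/\rho^2$ is concave and nonnegative on $[0,\rho^2]$. If $\|T^*\bar Y\|=\rho\|\bar Y\|$, then $TT^*\bar Y=\rho^2\bar Y$. Hence $V\le\mathsf{var}(Y)/\rho^2$, and the function vanishes.

Conversely, if it vanishes at an interior point, it vanishes identically, and (a) gives $V=\mathsf{var}(Y)/\rho^2$. Whenever $Tf=\bar Y$, we have $\|\bar Y\|^2\le\|f\|\,\|T^*\bar Y\|$. It follows that $\|T^*\bar Y\|\ge\rho\|\bar Y\|$, and the reverse inequality always holds.

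(c) The lower bound is (6) with $\lambda=L^{-2}$ and $u=0$ on $\mathcal Y$. Weak privacy is the condition $\mathsf{mmse}(m(Y)|Z)\ge\Delta_\varepsilon$. The filter that merges $y_1$ with $y_2$ and reveals all other values has
$$\mathsf{mmse}(m(Y)|Z)=L^2\,\mathsf{mmse}(Y|Z)=\frac{p_1p_2}{p_1+p_2}(m(y_1)-m(y_2))^2.$$
Time-sharing it with $Z=Y$ attains the bound. ∎

*Remark 2.* For binary $Y$, the space $L_0^2(Y)$ is one-dimensional, so the condition in (b) always holds and the upper bound in (1) is the true value. Part (c) then covers the whole range $\Delta_\varepsilon\ge0$. A BISO channel has $L=2|\mathbb E[X|Y=1]|$, which recovers the equality in (1).

### B. Strong privacy versus weak privacy

Define the cost of protecting the hardest single function by
$$\mathsf W_\varepsilon(X;Y):=\sup_{f\in L_0^2(X)}\mathsf{wENSR}_\varepsilon(f(X);Y).$$
Here the filter may depend on $f$, and each term is given by (6). Equivalently, $\mathsf{var}(Y)\mathsf W_\varepsilon$ is the supremum in (5) restricted to $d=1$.

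**Theorem 2.** *For all $\varepsilon\ge0$ and $\delta>0$,*
$$\mathsf W_{\varepsilon+\delta}(X;Y)\le\mathsf{sENSR}_{\varepsilon+\delta}(X;Y)\le\frac{12\rho^2}{\delta}\,\mathsf W_\varepsilon(X;Y).\tag{10}$$
*Conversely, for every $C<1/4$ there are pairs $(X,Y)$ and numbers $\delta>0$, with $\rho^2/\delta$ arbitrarily large, such that $\mathsf{sENSR}_\delta>C\rho^2\,\mathsf W_0/\delta$.*

*Proof.* The first inequality follows from the definitions. For the second, we project the curve of Lemma 1 onto a Gaussian direction, as is customary in rounding semidefinite relaxations. Each direction comes with its own filter, so the main step is to remove the filter from the estimate before averaging.

Let $W=\mathsf{var}(Y)\mathsf W_\varepsilon$. Fix $F\in L_0^2(X)^d$, put $h=TF$, and let $\psi$ attain (2). Taking $t=Y$ in (2), and comparing with the zero curve, we get
$$\|h-\psi\|^2\le G(h)\le\|h\|^2.\tag{11}$$
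Hence $b:=2h-\psi$ satisfies $\|b\|\le2\|h\|\le2\rho\|F\|$.

For $v\in\mathbb R^d$, let a subscript $v$ denote the inner product with $v$. By Theorem 1, there is a filter with $\mathsf{mmse}(Y|Z)\le W$ and $\|\mathbb E[h_v|Z]\|^2\le\varepsilon\|F_v\|^2$. Let $Y'$ be a conditionally independent copy of $Y$ given $Z$. Then $\mathbb E(Y-Y')^2\le2W$, and
$$\mathbb E[b_v(Y)\psi_v(Y')]=\|\mathbb E[h_v|Z]\|^2-\|\mathbb E[h_v-\psi_v|Z]\|^2\le\varepsilon\|F_v\|^2.$$
Since $b_v\psi_v=h_v^2-(h_v-\psi_v)^2$, it follows that
$$\|h_v\|^2-\|h_v-\psi_v\|^2-\varepsilon\|F_v\|^2\le\mathbb E\big[b_v(Y)(\psi_v(Y)-\psi_v(Y'))\big].\tag{12}$$

The curve $\psi$ is absolutely continuous, with $|\psi'|\le1$ almost everywhere. For $c>0$, define
$$I_v(y)=\int_{\mathbb R}\big(|b_v(y)\psi_v'(s)|-c|s-y|\big)_+\,ds.$$
Integrating $\psi_v'$ between $y'$ and $y$ gives
$$b_v(y)(\psi_v(y)-\psi_v(y'))\le\frac c2(y-y')^2+I_v(y).$$
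Substituting in (12), we obtain an inequality that no longer involves the filter:
$$\|h_v\|^2-\|h_v-\psi_v\|^2-\varepsilon\|F_v\|^2\le cW+\mathbb E[I_v(Y)].\tag{13}$$

Now let $v$ be standard Gaussian. For fixed $y$ and almost every $s$, we have $|b_v(y)\psi_v'(s)|\le|b(y)|(\zeta_1^2+\zeta_2^2)/2$, where $\zeta_1,\zeta_2$ are standard normal and possibly dependent. By convexity of the positive part, with $\zeta$ standard normal,
$$\mathbb E_v[I_v(y)]\le\mathbb E\int_{\mathbb R}\big(|b(y)|\zeta^2-c|s-y|\big)_+\,ds=\frac{|b(y)|^2\,\mathbb E[\zeta^4]}{c}=\frac{3|b(y)|^2}{c}.$$
Averaging (13) over $v$, and using (7) and (11), gives
$$\Lambda_\varepsilon(F)\le\|h\|^2-\|h-\psi\|^2-\varepsilon\|F\|^2\le cW+\frac{12\rho^2}{c}\|F\|^2.$$
With $c=12\rho^2/\delta$, this says that $\Lambda_{\varepsilon+\delta}(F)\le cW$. Since $F$ was arbitrary, (8) proves (10).

We turn to the converse. Let $d\ge2$, let $S$ be uniform on the unit sphere of $\mathbb R^d$, and let $J$ be independent of $S$ and uniform on $\{1,\dots,d\}$. Put $Y_0=6J+S_J$. For small $\beta>0$, let
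$$Y=\beta\big(\lfloor Y_0/\beta\rfloor+\iota(J,S)\big),$$
where $\iota$ is a Borel injection into $[0,1)$. Then $Y$ determines $(J,S)$ and $|Y-Y_0|\le\beta$. In particular, replacing $Y$ by $Y_0$ changes the square root of any MMSE by at most $\beta$. Define $X$ by Lemma 3 with $g=S$ and $\theta=1$, so that $\rho^2=1/d^2$. Take $\delta=1/(2d^3)$.

Each $Tf$ is a multiple of $\langle a,S\rangle$ for some unit vector $a$. The release $Z=(J,\,S-\langle a,S\rangle a)$ has $\mathbb E[f|Z]=0$ by reflection symmetry. It also has $\mathsf{mmse}(Y_0|Z)=\mathbb E[a_J^2\langle a,S\rangle^2]=1/d^2$. Thus
$$\mathsf{var}(Y)\,\mathsf W_0\le(1/d+\beta)^2.$$

On the other hand, Lemma 3 shows that every filter with $\rho_m^2(X;Z)\le\delta$ has $\|\mathbb E[S|Z]\|^2\le1/(2d)$. For $t\in\mathbb R$, let $6j$ be the point of $\{6,12,\dots,6d\}$ nearest to $t$, with ties broken downward. Let $\varphi(t)=re_j$, where $e_j$ is the $j$th basis vector and $r$ is $t-6j$ clipped to $[-1,1]$. Then
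$$(Y_0-t)^2+2\langle S,\varphi(t)\rangle-|\varphi(t)|^2\ge S_J^2.$$
Indeed, if $j=J$, this follows from $(Y_0-t)^2\ge(S_J-r)^2$. Otherwise $|Y_0-t|\ge2$, and the left side is at least 1.

Set $t=\mathbb E[Y_0|Z]$ and take expectations. The terms containing $\varphi$ contribute at most $\|\mathbb E[S|Z]\|^2$, so $\mathsf{mmse}(Y_0|Z)\ge1/d-1/(2d)$. Therefore
$$\mathsf{var}(Y)\,\mathsf{sENSR}_\delta\ge\big((2d)^{-1/2}-\beta\big)^2.$$
As $\beta\downarrow0$, the ratio of the two bounds tends to $d/2=\rho^2/(4\delta)$. ∎

## IV. Discrete $X$ and $Y$: Computation and Output Alphabets

In this section both alphabets are finite and $n=|\mathcal Y|$. Restricting a release to a grid is a standard device. A suitable grid gives a relative error bound that does not depend on the distribution or on $\varepsilon$.

Fix an integer $k\ge1$ and let $\gamma=\pi/(2k+2)$. For each pair of consecutive points $\mu-r<\mu+r$ of $\mathcal Y$, take the nodes
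$$\mu+r\,\frac{\cos((2j+1)\gamma)}{\cos\gamma},\qquad j=0,\dots,k.$$
There are $k(n-1)+1$ nodes in total. Let $\mathsf S_k$ be the minimum of $\mathbb E(Y-\hat Y)^2/\mathsf{var}(Y)$ over filters $P_{\hat Y|Y}$ with values in the nodes and $\rho_m^2(X;\hat Y)\le\varepsilon$.

This is a semidefinite program. Its objective is linear in the filter, and by the Schur complement its constraint is
$$\begin{pmatrix}\varepsilon\operatorname{diag}(P_X)+(1-\varepsilon)P_XP_X^{\mathsf T}&P_{X\hat Y}\\P_{X\hat Y}^{\mathsf T}&\operatorname{diag}(P_{\hat Y})\end{pmatrix}\succeq0.$$

**Proposition 1.** *For finite alphabets, every $\varepsilon\ge0$ and every $k\ge1$,*
$$\cos^2\!\Big(\frac{\pi}{2k+2}\Big)\,\mathsf S_k\le\mathsf{sENSR}_\varepsilon\le\mathsf S_k.$$

*Proof.* The upper bound is clear. For the lower bound, take an optimal filter and an output $z$. Write $\mathbb E[Y|Z=z]=\mu+r\cos\vartheta$, where $\mu\pm r$ are consecutive points of $\mathcal Y$ and $\vartheta\in[0,\pi]$. Since $(Y-\mu)^2\ge r^2$, we have $\mathsf{var}(Y|Z=z)\ge r^2\sin^2\vartheta$.

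Choose $\alpha=(2j+1)\gamma\in[\gamma,\pi-\gamma]$ with $|\alpha-\vartheta|\le\gamma$. Then $\cos(\vartheta+\gamma)\le\cos\alpha\le\cos(\vartheta-\gamma)$, that is,
$$\Big|\frac{\cos\alpha}{\cos\gamma}-\cos\vartheta\Big|\le\tan\gamma\,\sin\vartheta.$$
Releasing the corresponding node gives conditional squared error at most $(1+\tan^2\gamma)\,\mathsf{var}(Y|Z=z)$. The node is a function of $Z$, so privacy is preserved. ∎

The exact optimum is considerably more complicated than these approximations.

**Theorem 3.**

*(a) Given finite rational alphabets, a rational $P_{XY}$ and a rational number $t$, all written in binary, it is NP-hard to decide whether $\mathsf{sENSR}_0(X;Y)\le t$.*

*(b) For finite alphabets and every $\varepsilon\ge0$, some filter with at most $n(n+1)/2$ outputs attains $\mathsf{sENSR}_\varepsilon$. For every $N\ge2$, there are a pair $(X,Y)$ with $|\mathcal Y|=4N$ and $|\mathcal X|=6N$, and a level $\varepsilon>0$, for which every optimal filter has more than $\binom N2$ outputs.*

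*Proof.* See the Appendix. ∎

*Remark 3.* For $N=10$, part (b) gives an instance with $|\mathcal Y|=40$ that needs at least 46 outputs. The support lemma does give $|\mathcal Y|+1$ outputs for weak privacy, which is a single scalar constraint. Strong privacy is a matrix inequality, and the same count does not apply to it. This correction does not affect (1).

## Appendix: Proof of Theorem 3

Both lower bounds use one construction, in which an optimal filter is forced to have sign vectors as certain posterior means. The use of geometric weights to force integrality through a single square follows the hardness proofs for quadratic programming in [12], [13].

### A. The construction

Let $M\ge N$. Let $\ell,r_1,\dots,r_M$ be linear forms on $\mathbb R^N$, where
$$\ell(x)=\sum_{s\le N}4^sx_s,\qquad r_s(x)=3\sum_{i<s}4^{i-s}x_i\quad(s\le N).$$
The forms with $s>N$ will be chosen later. For $s\le N$ we have $|r_s|<1$ on $[-1,1]^N$. Also,
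$$\ell(x)^2=\sum_{s\le N}16^s\Big(x_s^2+\frac23x_sr_s(x)\Big).\tag{14}$$

Let $\Omega=(J,\sigma,\tau)$ take values in $\{1,\dots,M\}\times\{\pm1\}^2$, with $J$ uniform and $\mathbb E[\sigma|J]=\mathbb E[\tau|J]=0$. With $C_s=M\mathbf 1\{J=s\}$, define the centered variables
$$A=(C_s\sigma)_{s\le N},\qquad H=\big(C_s-1,\ C_s\tau-r_s(A)\big)_{s\le M},\qquad Y_0=\ell(A),$$
and the number
$$\Theta=\sum_{s\le N}16^s\Big(1+\frac23\mathbb E[\sigma\tau|J=s]\Big).$$

**Lemma 4.** *Suppose that $\mathbb E[H|Z]=0$, and put $x=\mathbb E[A|Z]$. Then almost surely $x\in[-1,1]^N$ and $|r_s(x)|\le1$ for all $s\le M$. Moreover,*
$$\|\mathbb E[Y_0|Z]\|^2\le\Theta-\frac13\sum_{s\le N}16^s\,\mathbb E[1-x_s^2].$$

*Proof.* The conditions $\mathbb E[C_s|Z]=1$ say that $J$ is independent of $Z$. Hence $x_s=\mathbb E[\sigma|Z,J=s]$ for $s\le N$, and $r_s(x)=\mathbb E[\tau|Z,J=s]$ for $s\le M$. This proves the first assertion.

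For $s\le N$, let $w_s=\mathbb E[\sigma\tau|Z,J=s]$. Then
$$x_sr_s(x)-w_s\le\mathbb E\big[|x_s-\sigma|\ \big|\ Z,J=s\big]=1-x_s^2.$$
Insert this in (14) and take expectations, using $\mathbb E[Y_0|Z]=\ell(x)$ and $\mathbb E[w_s]=\mathbb E[\sigma\tau|J=s]$. ∎

To attain the bound, let $\xi\in\{\pm1\}^N$ be a centered random vector with $|r_s(\xi)|\le1$ for all $s$. We say that $\xi$ *generates* $\Omega$ if $J$ is independent of $\xi$ and, given $\xi$ and $J=s$, the following hold:

* the signs $\sigma$ and $\tau$ are independent;
* $\tau$ has mean $r_s(\xi)$;
* $\sigma$ equals $\xi_s$ if $s\le N$, and is uniform otherwise.

The reverse channel $P_{\xi|\Omega}$ is then a filter. By (14), it satisfies
$$\mathbb E[A|\xi]=\xi,\qquad\mathbb E[H|\xi]=0,\qquad\|\mathbb E[Y_0|\xi]\|^2=\Theta.\tag{15}$$

Finally, we encode $\Omega$ in a real variable. Let $\iota$ be a bijection from the $4M$ states to $\{1/(4M),2/(4M),\dots,1\}$, and set $Y_\beta=Y_0+\beta\iota(\Omega)$ for $0<\beta\le1$. Since $Y_0$ is an integer, $Y_\beta$ determines $\Omega$. Filters for $Y_\beta$ are therefore exactly the channels with input $\Omega$, and each of them satisfies
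$$\Big|\sqrt{\mathsf{mmse}(Y_\beta|Z)}-\sqrt{\mathsf{mmse}(Y_0|Z)}\Big|\le\beta.\tag{16}$$

### B. Proof of part (a)

It is NP-complete to decide whether a 3-uniform hypergraph has a proper 2-coloring, that is, one with no monochromatic edge [14]. Given such a hypergraph, assign three coordinates to each vertex, for a total of $N$ coordinates. A sign vector colors each vertex by the product of its three signs.

For each edge, and each sign pattern $\pi$ on its nine coordinates that makes it monochromatic, include the form $\frac17\sum_i\pi_ix_i$ among $r_{N+1},\dots,r_M$. The set of these patterns is closed under negation.

Let $\Omega$ be uniform, and let $Y=Y_\beta$ with $\beta=1/(M4^N)$. Define $X$ by Lemma 3 with $g=H$ and the largest admissible $\theta$. This instance is rational and can be built in polynomial time. Perfect privacy is equivalent to $\mathbb E[H|Z]=0$. Since $|Y_0|\le M4^N$, (16) shows that the MMSEs of $Y$ and $Y_0$ differ by at most 3.

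Suppose that a proper coloring exists. Draw $\xi$ uniformly among the sign vectors that induce it. Its coordinates are uniform and pairwise independent. For each listed pattern, $\sum_i\pi_i\xi_i$ is odd and different from $\pm9$, so $|r_s(\xi)|\le1$ for all $s$. Pairwise independence gives $\mathbb E[\xi_sr_s(\xi)]=0$ for $s\le N$. Thus $\sigma$, $\tau$ and $\sigma\tau$ all have mean zero given $J$, and $\xi$ generates the uniform law of $\Omega$. By (15),
$$\mathsf{var}(Y)\,\mathsf{sENSR}_0\le\mathsf{var}(Y_0)-\Theta+3.$$

Suppose instead that no proper coloring exists, and take any perfectly private filter. Round $x=\mathbb E[A|Z]$ to its sign vector, sending zeros to $+1$. Some edge is monochromatic, so Lemma 4 gives $\sum_i|x_i|\le7$ over its nine coordinates. Hence $\sum_s(1-x_s^2)\ge2$ almost surely, and Lemma 4 yields $\|\mathbb E[Y_0|Z]\|^2\le\Theta-10$. Thus
$$\mathsf{var}(Y)\,\mathsf{sENSR}_0\ge\mathsf{var}(Y_0)-\Theta+7.$$
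The threshold $t=(\mathsf{var}(Y_0)-\Theta+5)/\mathsf{var}(Y)$ separates the two cases. ∎

### C. Proof of part (b)

Let $q_Z=P_{Y|Z}(\cdot|Z)$. The matrix $\mathbb E[q_Zq_Z^{\mathsf T}]$ has row sums $P_Y$ and determines $\|\mathbb E[g(Y)|Z]\|^2$ for every $g$. It therefore determines both the error and the privacy level. It lies in the convex hull of the matrices $qq^{\mathsf T}$, with $q$ a probability vector, and these lie in an affine space of dimension $n(n+1)/2-1$. By Carathéodory's theorem, the same matrix is produced by a filter with at most $n(n+1)/2$ outputs.

For the lower bound, take $M=N$. The polytope $\mathcal P=\operatorname{conv}\{xx^{\mathsf T}:x\in\{\pm1\}^N\}$ contains the identity. It has dimension $\binom N2$, because the functions $1$ and $x_ix_j$ with $i<j$ are linearly independent. The convex hulls of at most $\binom N2$ of the matrices $xx^{\mathsf T}$ are finitely many sets of smaller dimension. We can therefore choose a positive definite $B\in\mathcal P$ outside all of them.

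Let $\xi$ be a symmetric random sign vector with $\mathbb E[\xi\xi^{\mathsf T}]=B$, and let it generate $\Omega$. All $4N$ states have positive probability, since $|r_s(\xi)|<1$.

For each positive integer $K$, take $Y=Y_{1/K}$. Define $X$ by Lemma 3 with $g=(B^{-1/2}A,\,KH)\in\mathbb R^{3N}$, and set $\varepsilon=\theta^2/(3N)$. Strong privacy then reads $\mathbb E[\hat g\hat g^{\mathsf T}]\preceq I$. By (15), the filter $Z=\xi$ is admissible for every $K$.

Suppose that for every $K$ some optimal filter has at most $\binom N2$ outputs. Viewed as channels with input $\Omega$, these filters have a convergent subsequence. Second moments of conditional means of fixed functions are continuous in the channel. Passing to the limit in the two diagonal blocks of the privacy constraint, we find that the limiting filter satisfies, with $x=\mathbb E[A|Z]$,
$$\mathbb E[xx^{\mathsf T}]\preceq B,\qquad\mathbb E[H|Z]=0.$$
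Optimality, together with (15) and (16), also gives $\|\mathbb E[Y_0|Z]\|^2\ge\Theta$.

Lemma 4 now forces $x\in\{\pm1\}^N$ almost surely. The positive semidefinite matrix $B-\mathbb E[xx^{\mathsf T}]$ then has trace zero, so it vanishes. Since $x$ takes at most $\binom N2$ values, this contradicts the choice of $B$. Hence some $K$ gives the required instance. ∎
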